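\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hT}{\hat{T}}
\newcommand{\done}{\hfill\rule{1.5ex}{1.5ex}}

\title{A Short Proof of the Max-Plus Approximation Bound\\ for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study value iteration for a discounted Markov decision process (MDP) in which each step is followed by two max-plus projections. Bach (2019) proved that this iteration is a contraction, and that its fixed point is within $2\eta/(1-\gamma)$ of the optimal value function, where $\eta$ bounds the two projection errors and $\gamma$ is the discount factor. We obtain both statements from one chain of four pointwise inequalities: the inner two give the contraction and the outer two give the error bound. The proof starts from the definitions and quotes only Banach's fixed-point theorem. It also improves the bound to $\eta/(1-\gamma)$, which is attained by a deterministic MDP with two states.
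\end{abstract}

\section{Introduction}

When an MDP has many states, its value function has to be stored in compressed form, and one needs to know how compression errors accumulate along value iteration. Max-plus methods represent the value function as a maximum of a few shifted basis functions, a form that suits the maximum in the Bellman equation.

Building on the finite element method of Akian, Gaubert and Lakhoua~\cite{agl}, Bach~\cite{bach} replaces the Bellman operator $T$ by $\hT=PQT$, where $Q$ approximates a function from above and $P$ approximates it from below. His main result~\cite[Prop.~1]{bach} says that $\hT$ is a contraction whose fixed point is close to the optimal value function. The proof there works with norms, which forget that the two approximations err in opposite directions.

In this paper we keep the directions. For functions $U,V$ at uniform distance $\delta$, we show that
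\[
PTV-\gamma\delta \ \leqslant\ \hT V-\gamma\delta \ \leqslant\ \hT U \ \leqslant\ \hT V+\gamma\delta \ \leqslant\ QTV+\gamma\delta .
\]
The two inner inequalities are Blackwell's classical proof of contraction~\cite{blackwell}. Our observation is that one more link at each end proves the error bound as well. Section~\ref{sec:mdp} fixes notation, and the contributions are as follows:
\begin{itemize}
\item In Section~\ref{sec:maxplus}, we state Bach's result with the constant $2$ replaced by $1$, and show that $1$ is optimal. The entire proof is in App.~\ref{app:main}.
\item In Section~\ref{sec:cover}, we recover from it the complexity estimate of~\cite{bach} in terms of covering numbers.
\item In Section~\ref{sec:compare}, we identify the steps that are saved, relative both to~\cite{bach} and to the shortest argument we can assemble from the literature.
\end{itemize}

\section{Markov Decision Processes}
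\label{sec:mdp}

Let $\cS$ and $\cA$ be finite non-empty sets of states and actions, with rewards $r(s,a)\in\rb$, transition probabilities $p(s'|s,a)$ and discount factor $\gamma\in[0,1)$. We write $\tau=(1-\gamma)^{-1}$, and inequalities between functions are pointwise. The Bellman operator acts on $V\in\rb^\cS$ by
\begin{equation}
\label{eq:T}
TV(s)=\max_{a\in\cA}\Big\{ r(s,a)+\gamma\sum_{s'\in\cS}p(s'|s,a)V(s')\Big\}.
\end{equation}
The optimal value function $V_\ast$ is the solution of $TV_\ast=V_\ast$.

\paragraph{Fixed points.}
A map $F:\rb^\cS\to\rb^\cS$ is \emph{$\gamma$-contractive} if $\|FU-FV\|_\infty\leqslant\gamma\|U-V\|_\infty$ for all $U,V$. Banach's theorem states that such a map has exactly one fixed point.

\paragraph{Deterministic MDPs.}
The MDP is deterministic if every $p(\cdot|s,a)$ is a point mass. This is the setting of~\cite{bach}. As there, the assumption matters only for the cost of an iteration.

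\section{Max-plus Reduction of Value Iteration}
\label{sec:maxplus}

\subsection{Lower and upper projections}

Let $\W$ and $\Z$ be finite dictionaries of functions $\cS\to\rb\cup\{-\infty\}$, none identically $-\infty$. Denote by $\W_s$ and $\Z_s$ the sets of those that are finite at $s$. The two projections are
\begin{equation}
\label{eq:PQ}
\begin{aligned}
PV(s)&=\max_{w\in\W_s}\ \min_{s'\in\cS}\ \big\{V(s')-w(s')+w(s)\big\},\\
QV(s)&=\min_{z\in\Z_s}\ \max_{s'\in\cS}\ \big\{V(s')+z(s')-z(s)\big\}.
\end{aligned}
\end{equation}
We assume that all $\W_s$ and $\Z_s$ are non-empty, which is exactly the condition for $P$ and $Q$ to map $\rb^\cS$ to itself. It holds for real-valued dictionaries and for indicators of a partition.

These are the operators written $\W\W^+$ and $\Z^{\top+}\Z^\top$ in~\cite{bach}, with the definitions expanded. Geometrically, $PV$ is the maximum of the functions $w+\text{constant}$ that lie below $V$, and $QV$ is the minimum of the functions $-z+\text{constant}$ that lie above $V$.

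\subsection{Reduced value iteration}

Reduced value iteration is the recursion $V_{t+1}=\hT V_t$, with $\hT=PQT$. The next statement is~\cite[Prop.~1]{bach}, with the same hypotheses and with $\eta$ in place of $2\eta$ in the conclusion (see proof in App.~\ref{app:main}).

\begin{proposition}
\label{prop:main}
(a) $\hT$ is $\gamma$-contractive, and thus has exactly one fixed point $V_\infty$.
\\
(b) If $\|PV_\ast-V_\ast\|_\infty\leqslant\eta$ and $\|QV_\ast-V_\ast\|_\infty\leqslant\eta$, then $\|V_\infty-V_\ast\|_\infty\leqslant\dfrac{\eta}{1-\gamma}$.
\end{proposition}

\paragraph{Optimality of the constant.}
Take $\cS=\{0,1\}$ and a single action, which leads to state~$0$, with reward $0$ from state $0$ and $\eta>0$ from state $1$. Then $V_\ast=(0,\eta)$. Let both dictionaries consist of the zero function, so that $PV=\min V$ and $QV=\max V$. Both projection errors equal $\eta$. Since $\hT V$ is the constant $\eta+\gamma V(0)$, the fixed point is the constant $\eta/(1-\gamma)$. The bound in (b) is thus attained at state $0$, for every $\gamma$.

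\paragraph{Extensions.}
The same argument gives the following (see App.~\ref{app:ext}).
\begin{itemize}
\item[(i)] Under the hypothesis of (b), $\|V_t-V_\ast\|_\infty\leqslant\tau\eta+\gamma^t\|V_0-V_\ast\|_\infty$ for all $t$.
\item[(ii)] If $T$ is replaced by $T^\rho$ for an integer $\rho\geqslant1$, as proposed in~\cite{bach}, the bound in (b) becomes $\eta/(1-\gamma^\rho)\leqslant(1+\tau/\rho)\eta$.
\item[(iii)] Each dictionary controls one side of the error:
\[
-\tau\|PV_\ast-V_\ast\|_\infty\ \leqslant\ V_\infty-V_\ast\ \leqslant\ \tau\|QV_\ast-V_\ast\|_\infty .
\]
\end{itemize}

\section{Approximation and Covering Numbers}
\label{sec:cover}

To apply Prop.~\ref{prop:main} one needs a value of $\eta$. Let $d$ be a distance on $\cS$, and let $X\subset\cS$ be a set of $n$ centers such that every state is within distance $R$ of a center. The estimates below are those of~\cite[Props.~2 and~3]{bach}, the second going back to~\cite{agl}. We include them for completeness and claim no novelty (see proof in App.~\ref{app:cover}).

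\begin{proposition}
\label{prop:cover}
(a) Partition $\cS$ into cells by assigning each state to a nearest center. Let $\W=\Z$ consist of the functions equal to $0$ on one cell and to $-\infty$ elsewhere. If $|V(s)-V(s')|\leqslant L\,d(s,s')^p$ for all $s,s'$, with $L\geqslant 0$ and $p>0$, then $QV-PV\leqslant L(2R)^p$.
\\
(b) Let $\W=\Z=\{-c\,d(\cdot,x):x\in X\}$. If $V$ is $c$-Lipschitz, then $QV-PV\leqslant 2cR$.
\end{proposition}

Since $PV\leqslant V\leqslant QV$, each of these bounds, taken at $V=V_\ast$, is a valid choice of $\eta$.

\paragraph{Algorithmic complexity.}
We recall from~\cite{agl,bach} how the iteration is carried out for a deterministic MDP. Put $\langle z|w\rangle=\max_s\{z(s)+w(s)\}$, and let $\gamma\cdot(-\infty)=-\infty$. If $V_t=\max_w\{\alpha_t(w)+w\}$, exchanging two maxima gives $TV_t=\max_w\{\gamma\alpha_t(w)+Tw\}$. Substituting in Eq.~(\ref{eq:PQ}), we find that $V_{t+1}$ has the same form as $V_t$, with
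\[
\beta_{t+1}(z)=\max_{w\in\W}\big\{\gamma\alpha_t(w)+\langle z|Tw\rangle\big\},
\qquad
\alpha_{t+1}(w)=\min_{z\in\Z}\big\{\beta_{t+1}(z)-\langle z|w\rangle\big\}.
\]
Once the brackets are tabulated, a step costs $O(|\W|\cdot|\Z|)$.

Suppose now that $V_\ast$ is $c$-Lipschitz, and use the dictionaries of Prop.~\ref{prop:cover}(b) with $R=\varepsilon/(4c\tau)$. By (i) and $\gamma\leqslant e^{-1/\tau}$, the error is at most $\varepsilon$ as soon as $t\geqslant\tau\log(2\|V_0-V_\ast\|_\infty/\varepsilon)$. Each step costs $O(n^2)$, where $n$ is the covering number of $\cS$ at radius $R$. The number of states enters only in the tabulation.

\section{Comparison with Earlier Proofs}
\label{sec:compare}

Apart from Banach's theorem, the proof in~\cite[App.~A]{bach} has three steps. It first takes as known that $P$ and $Q$ are non-expansive (see~\cite{ct,agl}) and that $T$ is contractive. It then splits the residual, as in~\cite[Sec.~5.1]{agl}:
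\[
\|PQV_\ast-V_\ast\|_\infty\leqslant\|PQV_\ast-PV_\ast\|_\infty+\|PV_\ast-V_\ast\|_\infty\leqslant2\eta .
\]
Finally, it converts the residual into an error bound by an induction, a geometric series and a passage to the limit.

Two shortcuts are known. The contraction of $\hT$ can be proved directly by Blackwell's argument, as Lakshminarayanan and Bhatnagar~\cite[Thm.~11 and Sec.~7]{lb} do for min-plus projections. The last step can be replaced by the standard inequality $\|V_\infty-V_\ast\|_\infty\leqslant\gamma\|V_\infty-V_\ast\|_\infty+\|\hT V_\ast-V_\ast\|_\infty$, in the manner of~\cite{gordon,tvr}. Combining them gives the shortest earlier argument we know. It still needs the splitting, and hence a separate non-expansiveness estimate for $P$.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Proof in~\cite{bach} & With shortcuts & App.~\ref{app:main}\\
\hline
Lipschitz estimates needed & $P$, $Q$, $T$ & $P$, $PQT$ & $PQT$\\
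Triangle inequalities & 2 & 2 & 0\\
Induction and limit & yes & no & no\\
Uses $PV\leqslant V\leqslant QV$ & no & no & yes\\
Resulting bound & $2\tau\eta$ & $2\tau\eta$ & $\tau\eta$\\
\hline
\end{tabular}
\end{center}

The one Lipschitz estimate in the last column is statement (a) itself. The one added ingredient is the substitution $s'=s$ in Eq.~(\ref{eq:PQ}). The earlier proofs were already short; the gain is that (b) no longer needs its own sequence of estimates, and that the step which loses a factor of $2$ is gone.

\paragraph{Related work.}
The order properties of max-plus projections are classical~\cite{cgq,agl}. The sum of the two projection errors appears in~\cite[Cor.~10]{agl} and~\cite[Sec.~II]{gmq}, and a related sum in~\cite[Thm.~12]{lb}. We have not seen it replaced by the maximum for general $\W$ and $\Z$. For state aggregation, a bound of the form $\eta/(1-\gamma)$ is due to Tsitsiklis and Van Roy~\cite{tvr}. Li and Bertsekas~\cite{lib} extend it by a monotonicity argument with explicit sub- and supersolutions, which is close in spirit to ours but concerns averaging operators. The max-plus scheme has been carried over to continuous states in~\cite{bb} and to fitted Q-iteration in~\cite{lk}.

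\section{Conclusion}

The contraction property and the sharp error bound of reduced value iteration follow from a single chain of inequalities. The chain uses only that $P$ and $Q$ preserve order, commute with the addition of constants, and lie on opposite sides of the identity. It therefore applies to any lower and upper approximations with these properties, such as convex and concave envelopes on a grid. It does not say how to choose the dictionaries, and in particular gives no convergence rate for the matching pursuit algorithm of~\cite{bach}.

\begin{thebibliography}{99}

\bibitem{agl}
M.~Akian, S.~Gaubert and A.~Lakhoua.
The max-plus finite element method for solving deterministic optimal control problems: basic properties and convergence analysis.
\emph{SIAM Journal on Control and Optimization}, 47(2):817--848, 2008. Numbering as in arXiv:math/0603619.

\bibitem{bach}
F.~Bach.
Max-plus matching pursuit for deterministic Markov decision processes.
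arXiv:1906.08524, 2019.

\bibitem{bb}
E.~Berthier and F.~Bach.
Max-plus linear approximations for deterministic continuous-state Markov decision processes.
\emph{IEEE Control Systems Letters}, 4(3):767--772, 2020.

\bibitem{blackwell}
D.~Blackwell.
Discounted dynamic programming.
\emph{Annals of Mathematical Statistics}, 36(1):226--235, 1965.

\bibitem{cgq}
G.~Cohen, S.~Gaubert and J.-P.~Quadrat.
Duality and separation theorems in idempotent semimodules.
\emph{Linear Algebra and its Applications}, 379:395--422, 2004.

\bibitem{ct}
M.~G.~Crandall and L.~Tartar.
Some relations between nonexpansive and order preserving mappings.
\emph{Proceedings of the American Mathematical Society}, 78(3):385--390, 1980.

\bibitem{gmq}
S.~Gaubert, W.~McEneaney and Z.~Qu.
Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms.
In \emph{Proc.\ CDC-ECC}, pages 1054--1061, 2011.

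\bibitem{gordon}
G.~J.~Gordon.
Stable function approximation in dynamic programming.
In \emph{Proc.\ ICML}, pages 261--268, 1995.

\bibitem{lb}
C.~Lakshminarayanan and S.~Bhatnagar.
Approximate dynamic programming with $(\min,+)$ linear function approximation for Markov decision processes.
arXiv:1403.4179, 2014.

\bibitem{lib}
Y.~Li and D.~Bertsekas.
An error bound for aggregation in approximate dynamic programming.
arXiv:2507.01324, 2025.

\bibitem{lk}
Y.~Liu and M.~A.~S.~Kolarijani.
Fitted Q-iteration via max-plus-linear approximation.
arXiv:2409.08422, 2024.

\bibitem{tvr}
J.~N.~Tsitsiklis and B.~Van Roy.
Feature-based methods for large scale dynamic programming.
\emph{Machine Learning}, 22(1):59--94, 1996.

\end{thebibliography}

\appendix

\section{Convergence and error of reduced value iteration}

\subsection{Proof of Prop.~\ref{prop:main}}
\label{app:main}

In Eqs.~(\ref{eq:T}) and~(\ref{eq:PQ}), the values of $V$ enter with non-negative coefficients, under maxima and minima. So $P$, $Q$ and $T$ preserve order. Adding a constant $c$ to $V$ adds $c$ to $PV$ and $QV$, and adds $\gamma c$ to $TV$. Taking $s'=s$ in Eq.~(\ref{eq:PQ}) gives $PV\leqslant V\leqslant QV$ for every $V$, and hence $PV\leqslant P(QV)\leqslant QV$.

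Let $U,V\in\rb^\cS$ and $\delta=\|U-V\|_\infty$. Then
\begin{equation}
\label{eq:chain}
PTV-\gamma\delta \ \leqslant\ \hT V-\gamma\delta \ \leqslant\ \hT U \ \leqslant\ \hT V+\gamma\delta \ \leqslant\ QTV+\gamma\delta .
\end{equation}
The inner inequalities come from applying $\hT$ to $V-\delta\leqslant U\leqslant V+\delta$. The outer ones are $P\leqslant PQ\leqslant Q$, evaluated at $TV$.

(a) The inner inequalities say that $\hT$ is $\gamma$-contractive, and Banach's theorem applies.

(b) Take $U=V_\infty$ and $V=V_\ast$. The middle term is $V_\infty$, and the two ends are $PV_\ast-\gamma\delta\geqslant V_\ast-\eta-\gamma\delta$ and $QV_\ast+\gamma\delta\leqslant V_\ast+\eta+\gamma\delta$. Thus $\delta\leqslant\eta+\gamma\delta$, that is, $\delta\leqslant\eta/(1-\gamma)$. \done

\subsection{Proof of the extensions}
\label{app:ext}

(i) Let $\delta_t=\|V_t-V_\ast\|_\infty$. With $U=V_t$ and $V=V_\ast$, Eq.~(\ref{eq:chain}) gives $\delta_{t+1}\leqslant\eta+\gamma\delta_t$, that is, $\delta_{t+1}-\tau\eta\leqslant\gamma(\delta_t-\tau\eta)$. Hence $\delta_t-\tau\eta\leqslant\gamma^t\delta_0$.

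\medskip\noindent
(ii) The operator $T^\rho$ preserves order, fixes $V_\ast$, and satisfies $T^\rho(V+c)=T^\rho V+\gamma^\rho c$. So App.~\ref{app:main} applies with $\gamma^\rho$ in place of $\gamma$. Moreover $\tau(1-\gamma^\rho)=\sum_{k=0}^{\rho-1}\gamma^k\geqslant\rho\gamma^\rho$, whence
\[
\frac{1}{1-\gamma^\rho}=1+\frac{\gamma^\rho}{1-\gamma^\rho}\leqslant1+\frac{\tau}{\rho}.
\]

\noindent
(iii) Let $m$ and $M$ be the minimum and the maximum of $V_\infty-V_\ast$. Applying $\hT$ to $V_\ast+m\leqslant V_\infty\leqslant V_\ast+M$ and using $P\leqslant PQ\leqslant Q$, we get
\[
PV_\ast+\gamma m\leqslant V_\infty\leqslant QV_\ast+\gamma M .
\]
Subtracting $V_\ast$ gives $(1-\gamma)m\geqslant-\|PV_\ast-V_\ast\|_\infty$ and $(1-\gamma)M\leqslant\|QV_\ast-V_\ast\|_\infty$. \done

\section{Proof of Prop.~\ref{prop:cover} (covering estimates)}
\label{app:cover}

(a) Only the indicator of the cell containing $s$ is finite at $s$. By Eq.~(\ref{eq:PQ}), $PV(s)$ and $QV(s)$ are the minimum and the maximum of $V$ on that cell. Any two points of the cell are within distance $2R$ of each other, so the two values differ by at most $L(2R)^p$.

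\medskip\noindent
(b) Fix $s$, and a center $x$ with $d(s,x)\leqslant R$. For every $s'$,
\[
V(s')-c\,d(s',x)\leqslant V(x)\leqslant V(s')+c\,d(s',x).
\]
Choosing $w=z=-c\,d(\cdot,x)$ in Eq.~(\ref{eq:PQ}) therefore gives $PV(s)\geqslant V(x)-cR$ and $QV(s)\leqslant V(x)+cR$. \done

\end{document}
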